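# Maximum Persistency via Bounded-Precision LP Pruning Needs Nearly Linearly Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Shekhovtsov, Swoboda and Savchynskyy computes maximum persistency in at most $N$ rounds of pruning, where $N$ is the number of labels outside the test labeling. We show that this count is nearly optimal in a broad class of LP-based methods. A method in this class uses any linear relaxation of the set of improving substitutions, with any auxiliary variables, chosen before a part of the unary costs is revealed. In each round it fixes all variables that the relaxation excludes with tolerance $\tau$. If the size of the relaxation and $1/\tau$ are polynomial, then $N/\operatorname{polylog}N$ rounds are needed in the worst case.

The bound holds with bounded integer costs on chains with polylogarithmically many labels per node, where the class subsumes the known algorithm. It also holds with three labels on graphs of degree three. For such costs one round suffices with two labels, and it suffices on chains if the tolerance may be exponentially small. The lower bound uses no complexity assumption. It concerns the number of rounds needed for the exact maximum, not running time.

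## 1 Introduction

We study partial optimality for the minimization of a pairwise energy
$$E_f(x)=f_\varnothing+\sum_{v\in\mathcal V}f_v(x_v)+\sum_{uv\in\mathcal E}f_{uv}(x_u,x_v),\qquad x_v\in\mathcal X_v .$$
A persistency method removes labels that occur in no minimizer. In the *maximum persistency* problem [1, 2] a test labeling $y$ is given. One seeks the largest set of labels whose replacement by $y$ lowers the cost of every relaxed labeling that uses them.

The works [1, 2] give two exact algorithms. The one in [2] solves a single linear program (LP). The one in [1] starts by replacing everything, solves an LP that exposes labels which must be kept, and repeats. It prunes at most $N=\sum_v(|\mathcal X_v|-1)$ times.

The authors of [1] report numerical failures of the single LP already on small grids. Their exact iterative algorithm, in contrast, stops within 28 iterations on all protein instances for which it is tabulated. One may therefore hope that a better LP would guarantee few rounds and modest precision together. We show that no choice of relaxation achieves this for pruning methods in the sense of §2.3.

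### 1.1 Related Work

**Persistency methods** for binary energies go back to roof duality [4]. Iterative pruning for general models was developed in [3] and extended to individual labels in [1]. The standard relaxation is as hard as general linear programming [5]. That result concerns the cost of one LP, and it does not apply to chains.

**Extended formulations** are bounded from below through non-negative rank [6]. Lifting theorems [7, 8] derive such bounds from bounds for the Sherali–Adams hierarchy. For Horn formulas, the basic relaxation can be infeasible by only an exponentially small amount [9]. Göös et al. [10] proved that low-degree Sherali–Adams refutations of the sink-of-DAG principle need exponentially large coefficients.

The papers [8, 10] are the closest to ours. Our Lemmas 5.2 and 5.4 adapt their arguments, and the one-round case of our theorem is essentially a combination of their methods.

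**Monotone circuits** correspond to the special relaxations that consist of gate inequalities, for which a round evaluates one level of gates. Nearly linear depth bounds are known in this case [11, 12]; see [13] for an overview and for stronger trade-offs. Circuits with LP gates were introduced in [14], and a related rank measure in [15]. Sheshadri [16] recently proved exponential size bounds for such circuits. Size bounds cannot answer our question, since one small LP solves maximum persistency when precision is unrestricted.

### 1.2 Contribution

We prove that pruning with a fixed relaxation of polynomial size and inverse polynomial tolerance needs $N/\operatorname{polylog}N$ rounds. On chains with bounded integer costs this matches the algorithm of [1] up to the polylogarithmic factor. The bound holds from three labels on and fails for two. It extends the nearly linear depth bound for monotone circuits to arbitrary linear relaxations with bounded precision.

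The main difficulty is to make the bound nearly linear. The lifting theorem of [8] enlarges the instance by a polynomial factor, and we can afford only a polylogarithmic one. Our technical contribution is Lemma 6.1, which confines the analysis of a round to a window of polylogarithmic size, although the LP involves the whole model.

## 2 Work Overview

Here we define the class of methods and state the main theorem. Logarithms are binary.

### 2.1 Notation

We name the labels so that $y_v=0$ for all $v$. The other labels $(v,i)$ are called *units*. They form a set $\mathcal U$ of size $N$.

After a reparametrization and a constant shift, $f_\varnothing$ and all costs involving label $0$ vanish. We write $f_h$ and $f_{gh}$ for the remaining costs, where $g,h$ are units in adjacent nodes. Likewise, $\mu_h$ and $\mu_{gh}$ are the coordinates of a point $\mu$ of the local polytope $\Lambda$. In particular, $\sum_g\mu_{gh}\le\mu_h$ when $g$ ranges over the units of one adjacent node.

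A subset-to-one substitution *keeps* a set $Z\subseteq\mathcal U$ and *moves* all other units to $0$. Its verification objective is
$$\sum_{h\notin Z}f_h\mu_h+\sum_{\{g,h\}\not\subseteq Z}f_{gh}\mu_{gh}.\tag{1}$$
The substitution is *strictly relaxed-improving* if (1) is positive at every $\mu\in\Lambda$ with $\mu_h>0$ for some $h\notin Z$. Let $\mathbb S_f$ be the set of these substitutions.

The set $\mathbb S_f$ has a maximum, which moves every unit moved by any member. Algorithm 1 of [1] finds it [1, §4]. Starting from $Z=\varnothing$, that algorithm repeatedly adds to $Z$ all units used by minimizers of (1) over $\Lambda$.

### 2.2 Data

A relaxation that depends arbitrarily on the whole instance could contain the answer. As usual for extended formulations, we therefore let one relaxation serve a family of instances.

For $D\subseteq\mathcal U$, let $f^D$ be obtained from $f$ by setting $f_h=0$ for all $h\in D$. Then
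$$\mathbb S_{f^D}=\{p\in\mathbb S_f\mid p\text{ keeps }D\}.\tag{2}$$
Indeed, the labeling whose only unit is $h\in D$ ties with $y$, so $h$ cannot be moved. If $D$ is kept, then (1) does not involve the changed costs.

The relaxation may depend on $f$ in any way. Only the set $D$ is revealed later.

### 2.3 Generic Pruning Algorithm

**Definition 2.1.** A *formulation* for $f$ consists of a set of variables $H\supseteq\mathcal U$ and a polytope $R\subseteq[0,1]^H$. For every $p\in\mathbb S_f$, the polytope must contain a 0/1 point $\eta^p$ whose restriction to $\mathcal U$ indicates the units moved by $p$. The formulation has *size at most $S$* if $|H|\le S$ and $R$ is a projection of a polyhedron described by at most $S$ inequalities and any number of equations.

The variables in $H\setminus\mathcal U$ may express arbitrary Boolean properties of $p$, such as the violation of a learned clause. The formulation need not be efficiently constructible. Write $\eta(Z)=\sum_{h\in Z}\eta_h$.

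> **Generic pruning** with tolerance $\tau\in(0,1]$.
>
> *Initialization:* $Z_0:=D$.
>
> *Round $t+1$:* $Z_{t+1}:=\{h\in H\mid \eta(Z_t)\ge\tau\text{ for all }\eta\in R\text{ with }\eta_h=1\}$.

Thus a round solves one LP for every variable. It fixes $h$ to zero if $\eta_h=1$ remains impossible when the earlier fixings are enforced only up to $\tau$. The sets $Z_t$ increase with $t$, and decreasing $\tau$ can only enlarge them.

By induction, $\eta^p(Z_t)=0$ for all $p\in\mathbb S_{f^D}$. So the maximum of $\mathbb S_{f^D}$ keeps every unit in $Z_t$. Pruning has *finished* when $Z_t$ contains all units kept by the maximum. Before that, the substitution that moves $\mathcal U\setminus Z_t$ is not in $\mathbb S_{f^D}$.

### 2.4 Main Result

**Theorem 2.2.** There is an absolute constant $C$ with the following property. For all integers $d\ge2$ and $1\le r\le2^d$ there is a model $f$ with $rd\le N\le rd^C$ and integer costs of absolute value at most $24$, such that for every formulation of size at most $2^d$ and every $\tau\ge2^{-d}$, generic pruning has not finished after $r$ rounds for some $D$.

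For this $D$ the test labeling is optimal and the standard relaxation is tight. The model can be chosen to be either

* a chain with at most $d^C$ labels per node, or
* a graph of maximum degree three with at most three labels per node.

**Corollary 2.3.** For both types of models and arbitrarily large $N$, the following worst-case bounds hold for generic pruning.

1. For fixed $\gamma\ge1$, if $S,1/\tau\le N^\gamma$, then $\Omega(N/\log^CN)$ rounds are needed.
2. For each $\epsilon>0$ there is $\delta>0$ such that, if $S,1/\tau\le2^{N^\delta}$, then $N^{1-\epsilon}$ rounds are needed.
3. Finishing in one round requires $\max(S,1/\tau)>2^{N^{1/C}}$.

*Proof.* Take, respectively, $d=\lceil2\gamma\log r\rceil$ with $r$ large, $r=d^{\lceil C/\epsilon\rceil}$ with $d$ large, and $r=1$. ∎

### 2.5 Work Outline

In §3 we show that generic pruning subsumes the exact algorithm of [1], and we settle the binary case. In §4 we encode monotone circuits by graphical models. The hard circuit and four tools appear in §5. We bound the progress of one round in §6 and prove the theorem in §7. The tools are proved in the appendix.

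## 3 Pruning with the Standard Relaxation

### 3.1 Rounds versus Precision

Let $f\ne0$ be integer. Let $\Delta$ be the least common denominator of the vertices of $\Lambda$. It equals $1$ on forests and is at most $2$ for binary models [24]. Put
$$\varepsilon=\frac1{\Delta|\mathcal V|},\qquad \kappa=1+\Delta^2|\mathcal V|\,\|f\|_1 .$$
Let $R_f$ consist of the $\xi\in[0,1]^{\mathcal U}$ for which there are numbers $\omega_{gh}\in[\max(\xi_g,\xi_h),\min(1,\xi_g+\xi_h)]$ with
$$\sum_hf_h\xi_h\mu_h+\sum_{gh}f_{gh}\omega_{gh}\mu_{gh}\ \ge\ \varepsilon\sum_h\xi_h\mu_h\qquad\text{for all }\mu\in\Lambda.\tag{3}$$
This is essentially the feasible set of the single LP in [2]. Dualizing over $\mu$ gives a description of size linear in the size of the model.

The set $R_f$ is a formulation. For the indicator $\xi$ of $p\in\mathbb S_f$, the left side of (3) is (1). At a vertex of $\Lambda$, either both sides vanish or the left side is at least $1/\Delta$. The right side never exceeds $1/\Delta$.

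**Proposition 3.1.** Run generic pruning with $R_f$ on any $D$.

1. With tolerance $1/\kappa$, the set $Z_t$ contains all units pruned in the first $t$ iterations of [1, Algorithm 1] on $f^D$.
2. With tolerance $\kappa^{-j}$, for an integer $j\ge1$, pruning finishes within $\lceil N/j\rceil$ rounds.

*Proof.* Suppose that the algorithm of [1] prunes $h$ in an iteration that starts with the kept set $Z'$. Let $Z\supseteq Z'\cup D$. The cost vector $f'$ of that iteration is obtained from $f$ by zeroing some entries, all of which involve only units of $Z$. Some vertex $\mu$ minimizing $\langle f',\cdot\rangle$ has $\mu_h\ge1/\Delta$.

Take $(\xi,\omega)$ as in (3). Modify $\mu$ by resetting each unit $g$ to $0$ with probability $\xi_g$. On an edge, couple the two resets so that at least one occurs with the probability given by $\omega$. The result is a point $\mu'\in\Lambda$, and the left side of (3) equals $\langle f,\mu-\mu'\rangle$.

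Optimality gives $\langle f',\mu-\mu'\rangle\le0$. The coordinates of $\mu-\mu'$ at which $f$ and $f'$ differ lie in $[0,\xi(Z)]$. Hence $\varepsilon\xi_h/\Delta\le\|f\|_1\xi(Z)$, that is,
$$\xi_h\le(\kappa-1)\,\xi(Z).$$
The first claim follows by induction.

For the second, list the units in the order in which [1] prunes them. If $Z$ contains $D$ and an initial segment of this list, then adding the next unit multiplies $\xi(Z)$ by at most $\kappa$. So each of the next $j$ units satisfies $\xi_h\le\kappa^j\xi(Z)$. ∎

On chains with bounded integer costs, $\kappa$ is polynomial in $N$. There, $N$ rounds suffice at inverse polynomial tolerance, and one round suffices at tolerance $2^{-O(N\log N)}$. Corollary 2.3 shows that the first bound is nearly tight and that the second needs a polynomial number of bits.

### 3.2 Two Labels

The next statement uses the submodular truncation of [1, §6].

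**Proposition 3.2.** For binary models, generic pruning with $R_f$ and tolerance $1/\kappa$ finishes in one round.

*Proof.* Define
$$\Phi(K)=\sum_{h\in K}f_h+\sum_{\{g,h\}\subseteq K}\min(0,f_{gh}).$$
Let $K$ be an inclusion-maximal minimizer of $\Phi$ among the supersets of $D$. For $Z=K$, the objective (1) is at least
$$\int_0^1\big[\Phi(K\cup\{h\mid\mu_h>s\})-\Phi(K)\big]\,ds .$$
This is positive unless $\mu_h=0$ for all $h\notin K$. Thus the maximum keeps only units of $K$.

Now put $\mu_h=\frac12$ on $K$ and $\mu_{gh}=\frac12$ on the pairs in $K$ with $f_{gh}<0$. Put zero on all other units and pairs of units. This defines a point of $\Lambda$, and (3) gives
$$\varepsilon\,\xi(K)\le\int_0^1\big[\Phi(K)-\Phi(K\setminus\{h\mid\xi_h>s\})\big]\,ds\le\|f\|_1\,\xi(D),$$
because the integrand is non-positive for $s\ge\xi(D)$. Hence $K\subseteq Z_1$. ∎

## 4 Circuits as Graphical Models

### 4.1 Networks

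A *network* is an acyclic directed graph on the units whose arcs join adjacent nodes. Every unit $h$ has a positive integer weight $\operatorname{wt}(h)$ and is of one of three kinds:

* an *input* has no predecessor;
* an *OR unit* has one or more predecessors, all in the same node;
* an *AND unit* has two predecessors, in different nodes.

An OR unit with one predecessor is a *copy*. An AND unit whose predecessors compute the same function of the inputs is an *amplifier*.

We set $f_h=2\operatorname{wt}(h)$ for AND units and $f_h=\operatorname{wt}(h)$ otherwise. For each arc $g\to h$ we set $f_{gh}=-\operatorname{wt}(h)$. All other costs are zero.

The network is *valid* if, for each unit $h$, all successors of $h$ lie in one node and have weight less than $\operatorname{wt}(h)$. For an amplifier the bound is relaxed to less than $2\operatorname{wt}(h)$.

**Lemma 4.1.** In a valid network, let $D$ be the set of true inputs. Then the maximum of $\mathbb S_{f^D}$ keeps exactly the true units. Moreover, $y$ minimizes $\langle f^D,\cdot\rangle$ over $\Lambda$.

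*Proof.* Every $p\in\mathbb S_{f^D}$ keeps $D$. We show by induction that it keeps every other true unit $h$. Take the labeling consisting of $h$, the one or two predecessors needed to make $h$ true, and zeros elsewhere. Resetting $h$ leaves its energy unchanged. Since $p$ keeps these predecessors, it must keep $h$.

Now let $Z$ be the set of true units. Charge each arc occurring in (1) to its tail if the tail is false, and to its head otherwise. The outgoing arcs charge a false unit $h$ at most $\mu_h$ times the largest weight of a successor.

A false unit has a true predecessor only if it is an AND unit other than an amplifier. It then has just one, which adds at most $\operatorname{wt}(h)\mu_h$. By validity, the total charge is at most $(f_h-1)\mu_h$ in all cases. So (1) is at least $\sum_{h\notin Z}\mu_h$, and keeping $Z$ is strictly relaxed-improving.

Finally, charging every arc to its head shows that $\langle f^D,\mu\rangle\ge0$ on $\Lambda$. ∎

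### 4.2 Chains and Three Labels

In a *levelled circuit*, every wire is an input or a non-empty disjunction of conjunctions of two wires of the preceding level. The two wires may coincide.

**Lemma 4.2.** A levelled circuit with $M$ levels of at most $K$ wires can be realized by a valid network with $O(MK^3)$ units and costs of absolute value at most $24$. The network has the same inputs, and every wire is computed by a unit. The model can be a chain with $O(K^2)$ labels per node, or have degree at most three and at most three labels per node.

*Proof. Chain.* Suppose that the wires of a level are units of weight $15$ in node $v$. We add the following units.

| Units | Node | Weight |
|---|---|---|
| two copies $g_1,g_2$ of each wire $g$ | $v+1$ | 14 |
| a copy $g_1'$ of $g_1$ | $v$ | 13 |
| a copy $g_2'$ of $g_2$ | $v+2$ | 13 |
| $g_1'\wedge h_2'$ for each required conjunction $g\wedge h$ | $v+1$ | 12 |
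| the required disjunctions of these | $v+2$ | 11 |

Repeat the construction from node $v+2$, this time computing $g\wedge g$ for every new wire $g$, with weights $10,9,9,8,15$. Its AND units are amplifiers, and $15<2\cdot8$. The next level now lies in node $v+4$ with weight $15$. Its inputs are placed there with the same weight. The network is valid by inspection.

*Three labels.* Rewrite the circuit with $O(MK^3)$ gates of fan-in and fan-out at most two. Give each gate its own nodes, containing successively:

1. copies of its arguments, of weight $10$, in a common node for OR and in separate nodes for AND;
2. the gate itself, of weight $9$;
3. two copies of it in a common node, of weight $8$;
4. one copy of each of these, in separate nodes, of weight $7$;
5. their conjunction, an amplifier of weight $6$;
6. two copies of the amplifier in a common node, of weight $11$.

Each final copy feeds at most one argument of a later gate. An input starts at item 2. The network is valid, and each node has at most two units and at most three neighbors. ∎

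## 5 The Hard Instance

### 5.1 Assignments and Defects

At the price of increasing $C$, we may assume that $d$ is a sufficiently large power of two. All numerical inequalities below are meant for such $d$. Set
$$Q=d^{11},\qquad w=Q-1,\qquad \ell=d^{10},\qquad m=d^{71},\qquad L=r\ell+1 .$$

Take layers $0,\dots,L$, numbered from bottom to top, of $w$ *cells* each. Let $n=(L+1)w$ be the number of cells. An *assignment* gives each cell a symbol from $\Sigma=\{0,\dots,w\}$. A cell with symbol $0$ is *idle*. A cell with symbol $i\ne0$ is *active* and, unless it is in layer $0$, points to the $i$-th cell of the layer below.

A *broken arc* is an active cell together with an idle cell to which it points. A *$t$-defect* is a broken arc or an active cell in layers $0,\dots,t\ell$. For a full or partial assignment $z$, let $\nu_t(z)\le2n$ be the number of $t$-defects it contains. The sink-of-DAG principle says that a full assignment with an active cell has a $0$-defect.

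An *address* $a$ chooses an index $a_c\in[m]$ for every cell $c$. A *table* $b$ contains a row of symbols $b_{c,1},\dots,b_{c,m}$ for every cell. Together they define the assignment $b[a]$ with $b[a]_c=b_{c,a_c}$.

A *pattern* prescribes one table entry in each of some cells. The number of patterns on at most $j$ cells is at most
$$(nmQ+1)^j\le2^{2dj}.\tag{4}$$
The same bound holds for partial addresses.

### 5.2 The Circuit

We turn the principle into a circuit in the manner of [11, 17]. There is an input $X(c,i)$ for each $c$ in layer $0$ and $i\in[m]$. There is an input $X(c,i,c',i')$ whenever $c'$ is in the layer below $c$ and $i,i'\in[m]$. Put $G(c,i)=X(c,i)$ in layer $0$, and in the other layers
$$G(c,i)=\bigwedge_{c'}\ \bigvee_{i'}\ \big(X(c,i,c',i')\wedge G(c',i')\big).$$
This is a levelled circuit with $Lw+1$ levels of at most $2w^2m^2$ wires. Let $f$ be either model given by Lemma 4.2. It meets the size bounds of Theorem 2.2. Fix a formulation for $f$.

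**Addresses give data.** Let $D(a)$ consist of all inputs $X(c,a_c)$ and $X(c,a_c,c',a_{c'})$. These make every $G(c,a_c)$ true. By Lemma 4.1, pruning on $D(a)$ cannot finish before it has fixed all units $G(c,a_c)$.

**Tables give substitutions.** Given $b$, make $X(c,i)$ false iff $b_{c,i}\ne0$. Make $X(c,i,c',i')$ false iff $b_{c,i}$ points to $c'$ and $b_{c',i'}=0$. Induction on the layer gives
$$b_{c,i}\ne0\ \Longrightarrow\ G(c,i)\text{ is false}.\tag{5}$$
By Lemma 4.1 and (2), moving the false units is a substitution in $\mathbb S_f$. Let $\eta(b)\in R$ be its 0/1 point.

### 5.3 Tools

Write $\operatorname{den}A$ for the density of a set $A$ in its ambient product space. For a set $F$ of cells, $A\subseteq[m]^F$ is *$\sigma$-spread* if a uniform $a\in A$ takes any prescribed values on any $j$ cells with probability at most $\sigma^{-j}$. The first tool is the partition of [19].

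**Lemma 5.1 (Partition).** For every integer $j\ge1$, each $A\subseteq[m]^F$ is a disjoint union of a remainder of density at most $2^{-j}$ and of *pieces*. Each piece is constant on a set $I$ of at most $j$ cells, its *core*. As a subset of $[m]^{F\setminus I}$, the piece is $(m/2)$-spread and has density at least $2^{-j}$.

A *term* is the indicator that $z$ extends a given partial assignment. Its *degree* is the number of cells involved. It is *broken* if the partial assignment contains a broken arc. A *conical junta* of degree $e$ is a non-negative combination of terms of degree at most $e$.

For sets $A,B$ of addresses and tables on $F$, define
$$\pi_{A,B}(z)=\Pr\big[a\in A,\ b\in B\ \big|\ b[a]=z\big],$$
where $a$ and $b$ are uniform. The second tool is a variant of the junta approximation in [7, 8].

**Lemma 5.2 (Approximation).** Let $|F|\le d^{21}$ and $k=d^5$. The following approximations hold pointwise.

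1. Every $\pi_{A,B}$ is within $3\cdot2^{-k}$ of a conical junta of degree $2k$.
2. If $A$ is $(m/2)$-spread and $\operatorname{den}B\ge2^{-d^6}$, then $\pi_{A,B}/(\operatorname{den}A\operatorname{den}B)$ is within $2^{-k}$ of a conical junta of degree $k$ with values in $[\frac34,\frac54]$.

The third tool follows the use of sunflowers in [18]. We need the target assignment to depend on the address.

**Lemma 5.3 (Hitting).** There is an absolute constant $C_1$ with the following property. Let $|F|\ge2$, let $j\ge1$ be an integer, and let $A\subseteq[m]^F$ be non-empty and $(C_1Qj\log|F|)$-spread. For any map $z\colon A\to\Sigma^F$, all but a $2^{-j}$ fraction of tables $b$ satisfy $b[a]=z(a)$ for some $a\in A$.

A *block* is a set of consecutive layers. An assignment of a block is *admissible* if its top layer is entirely active and its bottom layer is entirely idle. The last tool is an error-tolerant form of the coefficient growth argument in [10].

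**Lemma 5.4 (Growth).** Let $e\ge2$ and $w\ge10e^2$, and let a block have at least $T(e+2)+2$ layers. On this block, let $\Psi$ be a real linear combination of broken terms of degree at most $e$, and let $J$ be a conical junta of degree $e$. Suppose that $0<\vartheta\le\Psi-J\le3\vartheta$ on all admissible assignments. Then $\Psi\ge2^T\vartheta$ on some admissible assignment.

## 6 Progress of One Round

The next lemma says that a small LP cannot exclude a partial assignment whose active cells all lie more than $\ell$ layers above the defect zone, unless that assignment has a broken arc. Put $\theta=2^{-2d}$.

**Lemma 6.1.** Let $0\le t<r$ and let $I$ be a set of at most $3d$ cells. Suppose that

* $A$ is a set of addresses of density at least $2^{-d^2}$, constant on $I$ and $(m/2)$-spread outside $I$;
* $B$ is a set of tables of density at least $2^{-d^3}$;
* on $A\times B$, the restriction $b[a]_I$ equals a fixed $\beta$ that has no $(t+1)$-defect.

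Then the matrix $\nu_t(b[a])-\theta$ on $A\times B$ is not a sum of at most $2^{d^3}$ non-negative matrices of rank one.

*Proof.* Suppose that it is. Let the window $W$ consist of layers $t\ell+1,\dots,(t+1)\ell$, so that $|W|\le d^{21}$. We find a large submatrix in which only cells of $W$ vary, and then apply Lemmas 5.2 and 5.4.

*Step 1: pieces inside the window.* Group the addresses in $A$ by their values outside $W$. Apply Lemma 5.1 with $j=d^2+1$ to each group, viewed as a subset of $[m]^W$. The remainders have total density at most $2^{-d^2-1}$. The union $A'$ of all pieces therefore contains at least half of $A$, and it is $(m/4)$-spread outside $I$.

For $a\in A'$, let $I(a)\subseteq W$ be the core of its piece. This core contains $I\cap W$, because a spread set has no constant coordinate. Divide $W$ into $d^3$ blocks of $d^7$ layers, and choose a block $U(a)$ disjoint from $I(a)$.

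Define a full assignment $z(a)$ as follows.

* On $I$ it equals $\beta$.
* Every other cell in or below $U(a)$ is idle.
* Every other cell above $U(a)$ points to a cell outside $I$. This is possible since $w>3d$.

Since $\beta$ has no $(t+1)$-defect, all cells below $U(a)$ are idle. No broken arc has both ends above $U(a)$: its idle end would lie in $I$, hence so would its active end, and it would be a defect of $\beta$. This gives the following property.

$(*)$ If $z(a)$ is changed on $U(a)$ to any admissible assignment, then its $t$-defects are exactly the broken arcs inside $U(a)$.

*Step 2: typical tables.* Let $b\in B$, and let $\alpha$ be a partial address on at most $d^2+1$ cells of $W$. Let $B(b,\alpha)$ consist of the tables in $B$ that agree with $b$ on all rows outside $W$ and on the entries selected by $\alpha$. View it as a subset of $\Sigma^{W\times[m]}$.

Call $b$ *typical* if all these sets have density at least $2^{-d^4}$. For each choice of the rows outside $W$, one pattern accounts for atypical tables of density less than $2^{-d^4}$. By (4), the typical tables have density at least
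$$2^{-d^3}-2^{2d(d^2+1)-d^4}\ge2^{-d^3-1}.$$

*Step 3: fixing the outside.* Apply Lemma 5.3 to $A'$ on the cells outside $I$, with $j=d^3+2$. Its hypothesis holds because $\log n\le2d$ and $m=d^{71}$. We obtain a typical table $b^*$ and an address $a^*\in A'$ with $b^*[a^*]=z(a^*)$ outside $I$. On $I$ both sides equal $\beta$.

Put $F=W\setminus I(a^*)$ and $U=U(a^*)\subseteq F$. Let $A_1\subseteq[m]^F$ be the piece of $a^*$. In $B(b^*,a^*_{I(a^*)})$, fix the rows of $I(a^*)$ to their most frequent joint value. This leaves a set $B_1\subseteq\Sigma^{F\times[m]}$. The set $A_1$ is $(m/2)$-spread, and
$$\operatorname{den}A_1\ge2^{-d^2-1},\qquad\operatorname{den}B_1\ge2^{-d^4}.$$
On the submatrix $A_1\times B_1$, the assignment outside $F$ equals $z(a^*)$. Let $\nu$ be the function on $\Sigma^F$ obtained from $\nu_t$ by this fixing.

*Step 4: passing to juntas.* Each of the rank-one matrices has entries at most $2n$. Decomposing its two factors into level sets writes it as a non-negative combination of indicators of rectangles, with total weight at most $2n$.

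Restrict the assumed decomposition to $A_1\times B_1$, extend it by zero, and average over the pairs with $b[a]=z$. By Lemma 5.2(1), the function $\pi_{A_1,B_1}\cdot(\nu-\theta)$ is within $6n\,2^{d^3-k}$ of a conical junta of degree $2k$, where $k=d^5$.

Divide by $\operatorname{den}A_1\operatorname{den}B_1$, and let $\rho$ be the junta given by Lemma 5.2(2). For some conical junta $J$ of degree $2k$ we get
$$|\rho\,(\nu-\theta)-J|\le6n\,2^{d^4+d^3+d^2+1-k}+2n\,2^{-k}\le\theta/4 .$$
Since $\frac34\le\rho\le\frac54$, it follows that
$$\theta/2\le\rho\nu-J\le3\theta/2 .$$

*Step 5: contradiction.* Fix the cells of $F\setminus U$ as in $z(a^*)$. By $(*)$, on admissible assignments of $U$ the function $\rho\nu$ is a linear combination of broken terms of degree at most $k+2$.

Apply Lemma 5.4 with $e=2k$, $T=5d$ and $\vartheta=\theta/2$. Its conditions hold since $w\ge40d^{10}$ and $d^7\ge5d(2d^5+2)+2$. It yields an assignment with $\rho\nu\ge2^{3d-1}$. But $\rho\nu\le3n\le2^{2d}$ everywhere. ∎

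## 7 Proof of the Lower Bound

We now prove Theorem 2.2. We may take $S=2^d$ and $\tau=2^{-d}$. Write $Z_t(a)$ for the sets produced from the data $D(a)$. As in [17], we discard exceptional addresses and tables, so that errors add up over the rounds instead of multiplying.

### 7.1 Discarding Tables

Start with all tables. For $h\in H$ and a pattern on at most $3d$ cells, consider the remaining tables that match the pattern and have $\eta_h(b)=1$. If they form a non-empty set of density less than $2^{-d^3}$, delete them. Repeat as long as possible, and call the resulting set $\mathcal B$.

Each pair of a variable and a pattern is used at most once. By (4), the deleted tables have density at most
$$2^{d+6d^2-d^3}<Q^{-3d-1}.\tag{6}$$

### 7.2 The Invariant

Every fixed variable, including an auxiliary one, turns out to be explained by defects in a few cells.

**Lemma 7.1.** For each $0\le t\le r$ there is a set $\mathcal A_t$ of addresses, of density at least $1-t\,2^{-2d}$, with the following property. For every $a\in\mathcal A_t$ and $h\in Z_t(a)$ there is a set $I$ of at most $3d$ cells such that
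$$\eta_h(b)\le\nu_t(b[a]_I)\qquad\text{for all }b\in\mathcal B.\tag{7}$$

*Proof.* For $t=0$ take all addresses. An input in $D(a)$ is false under $b$ only if $b[a]$ has a $0$-defect on the one or two cells named by that input.

Assume the claim for some $t<r$. For each $h\in H$, apply Lemma 5.1 with $j=3d$ to
$$\{a\in\mathcal A_t\mid h\in Z_{t+1}(a)\}.$$
Let $\mathcal A_{t+1}$ be $\mathcal A_t$ without all the remainders. The loss of density is at most $S\,2^{-3d}=2^{-2d}$.

Fix $h$ and one of its pieces $A$, with core $I$. Then $\operatorname{den}A\ge(2m)^{-3d}\ge2^{-d^2}$. We claim that (7) holds at time $t+1$ with this $I$ for all $a\in A$.

Otherwise some $b\in\mathcal B$ has $\eta_h(b)=1$, while $\beta=b[a]_I$ has no $(t+1)$-defect. Let $B$ consist of all tables in $\mathcal B$ with $\eta_h=1$ and the same $\beta$. It is non-empty, so $\operatorname{den}B\ge2^{-d^3}$ by the construction of $\mathcal B$.

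For $a\in A$ and $g\in Z_t(a)$, let $I_{a,g}$ be the set given by the induction hypothesis. With sums over $g\in Z_t(a)$, we have on $A\times B$
$$\begin{aligned}
S\,\nu_t(b[a])-\tau={}&\Big(\sum_g\eta_g(b)-\tau\Big)
+\sum_g\Big(\nu_t(b[a]_{I_{a,g}})-\eta_g(b)\Big)\\
&+\Big(S\,\nu_t(b[a])-\sum_g\nu_t(b[a]_{I_{a,g}})\Big).
\end{aligned}$$
For each fixed $a$, the three parts are non-negative combinations of non-negative functions on $B$, taken from lists that do not depend on $a$.

* **First part.** The inequality $\eta(Z_t(a))\ge\tau$ holds on the non-empty set $R\cap\{\eta_h=1\}$. For each $b$, fix a preimage of $\eta(b)$ in the polyhedron describing $R$. By Farkas' lemma, the first part is a non-negative combination of the constant $1$ and the at most $S$ slacks at this preimage.
* **Second part.** Each summand is non-negative by (7). As a function of $b$, it is determined by $g$ and a partial address on at most $3d$ cells. There are at most $S\,2^{6d^2}$ such functions.
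* **Third part.** Since $|Z_t(a)|\le S$, every defect has a non-negative coefficient. Its indicator is the indicator of a pattern on at most two cells. There are at most $2^{4d}$ of these.

The lists contain fewer than $2^{d^3}$ functions in total. Dividing by $S$, we have written $\nu_t(b[a])-\theta$ as a sum of fewer than $2^{d^3}$ non-negative rank-one matrices. This contradicts Lemma 6.1. ∎

### 7.3 The Top Layer Is Not Reached

The set $\mathcal A_r$ has density at least $1-2^{-d}$. Take any $a\in\mathcal A_r$ and any cell $c$ in layer $L$. Let $h$ be the unit $G(c,a_c)$. Suppose that $h\in Z_r(a)$, and let $I$ be as in (7).

Prescribe $b[a]$ on $I\cup\{c\}$ so that $c$ points to a cell outside $I$ and all other cells of $I$ are idle. This partial assignment has no $r$-defect, because $L>r\ell$. The matching tables have density at least $Q^{-3d-1}$. By (6), one of them lies in $\mathcal B$. For this table, (5) gives $\eta_h(b)=1$, while (7) gives $\eta_h(b)=0$.

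Hence $h\notin Z_r(a)$, and pruning on $D(a)$ has not finished after $r$ rounds. Optimality of $y$ and tightness follow from Lemma 4.1. This proves Theorem 2.2. ∎

## 8 Conclusions and Outlook

On chains with bounded integer costs, the iteration bound of [1] is optimal up to a polylogarithmic factor among generic pruning methods of polynomial size and inverse polynomial tolerance. Stronger relaxations, auxiliary variables and parallel LP calls do not remove the need for iteration. The single LP of [2] avoids it by using exponentially small tolerances.

The result has the following limits.

* It counts rounds. Our instances can be solved in linear time by evaluating the circuit, and methods that rebuild their relaxation from $D$ in an unrestricted way are not covered.
* It concerns the exact maximum. The suboptimal dual variants of [1] may give up maximality and are outside the model.
* On graphs with cycles $\Delta$ can be very large. There the theorem does not bound the iteration count of [1] with an exact solver.
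* The exponent $C$ is large, so the bound is asymptotic.

We leave open whether the same holds for Potts models on grids or for semidefinite relaxations. It is also open whether, at polynomial size, the product of the number of rounds and $\log(1/\tau)$ must be nearly linear over the whole range of Proposition 3.1.

## Appendix A: Proofs

### Proof of the Partition Lemma 5.1

While the remaining set $A'$ has density greater than $2^{-j}$, choose an inclusion-maximal partial address $\alpha$, on a set $I$, such that
$$\Pr_{a\in A'}[a_I=\alpha]\ge(2/m)^{|I|}.$$
The empty partial address satisfies the inequality, so $\alpha$ exists. Remove the piece $\{a\in A'\mid a_I=\alpha\}$. By maximality it is $(m/2)$-spread outside $I$. Its density in $[m]^{F\setminus I}$ exceeds $2^{|I|-j}$, which also forces $|I|<j$. ∎

### Proof of the Approximation Lemma 5.2

We use Bonami's inequality [23, Theorem 9.21]: a multilinear polynomial $\Gamma$ of degree $j$ in independent uniform signs satisfies $\|\Gamma\|_\lambda\le\lambda^{j/2}\|\Gamma\|_2$ for $\lambda\ge2$. Take $\lambda=d^6$.

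First let $A$ be $(m/2)$-spread and let $B$ be arbitrary. Put
$$u=\pi_{A,B}/\operatorname{den}A,\qquad\zeta=\max(\operatorname{den}B,2^{-\lambda}).$$
Identify $\Sigma$ with $\mathbb F_2^{\log Q}$ and expand $u$ in the $\pm1$-valued characters $\chi$ of $\Sigma^F$. The coefficients are
$$\hat u(\chi)=\mathbb E_b[1_B(b)\Gamma_\chi(b)],\qquad\text{where }\Gamma_\chi(b)=\mathbb E_{a\in A}\,\chi(b[a]).$$
In particular, the constant coefficient is $\operatorname{den}B$.

Suppose that $\chi$ is non-trivial on exactly $j\ge1$ cells, written $|\chi|=j$. Then $\Gamma_\chi$ is multilinear of degree $j$ in the independent uniform signs $\chi_c(b_{c,i})$ of these cells. Its coefficients are the probabilities of the partial addresses on these cells, so $\|\Gamma_\chi\|_2^2\le(2/m)^j$. The inequalities of Hölder and Bonami give
$$|\hat u(\chi)|\le\zeta^{1-1/\lambda}(2\lambda/m)^{j/2}\le2\zeta\,(2\lambda/m)^{j/2}.$$
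There are at most $(|F|Q)^j\le d^{32j}$ such characters. Hence
$$\sum_{|\chi|=j}|\hat u(\chi)|\le2\zeta\,(2/d)^{j/2}\le2\zeta\,16^{-j}.$$

Let $\tilde u=\zeta+\sum_{1\le|\chi|\le k}\hat u(\chi)\chi$. Its non-constant coefficients have absolute sum at most $\zeta/4$. So $\tilde u$ is a non-negative combination of $1$ and of functions $1\pm\chi$, and hence a conical junta of degree $k$. Moreover,
$$|\tilde u-\zeta|\le\zeta/4,\qquad|u-\tilde u|\le2^{-k}\zeta+(\zeta-\operatorname{den}B).\tag{8}$$
If $\operatorname{den}B\ge2^{-\lambda}$, then dividing by $\zeta=\operatorname{den}B$ proves part 2.

For part 1, apply Lemma 5.1 to $A$ with $j=k$. The remainder contributes at most $2^{-k}$, because $a$ is uniform conditionally on $b[a]=z$.

Consider a piece $P$ with core $I$. For $\beta\in\Sigma^I$, let $B_\beta$ consist of the tables in $B$ that show $\beta$ at the core address. Then $\operatorname{den}B_\beta\le Q^{-|I|}$. With the density of $P$ taken in $[m]^F$,
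$$\pi_{P,B}(z)=\operatorname{den}P\sum_\beta[z_I=\beta]\,Q^{|I|}\,u_\beta(z_{F\setminus I}).$$
Here $u_\beta$ is the function $u$ formed from $P$ and $B_\beta$ on the cells $F\setminus I$. The unused rows of the tables do not affect the derivation of (8).

Replace each $u_\beta$ by $\tilde u_\beta$. This gives a conical junta of degree $2k$. Since $Q^k2^{-\lambda}\le2^{-k}$, the error is at most $2\cdot2^{-k}\operatorname{den}P$ by (8). Summing over the pieces proves part 1. ∎

### Proof of the Hitting Lemma 5.3

We use the spread lemma [20, 21] in the following form. Consider a family of sets of size $s\ge2$ in which any $i$ given elements belong to at most a $\sigma^{-i}$ fraction of the members, for every $i$. If each ground element is selected independently with probability $C_1\log s/\sigma\le1$, then some member is entirely selected with probability at least $\frac12$.

Apply this to the sets $\{(c,a_c,z(a)_c)\mid c\in F\}$, for $a\in A$, with $\sigma=C_1Qj\log|F|$. Take the union of $j$ independent selections. By monotonicity, selecting each triple with probability $1/Q$ succeeds with probability at least $1-2^{-j}$.

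Now treat the entries $(c,i)$ one at a time, replacing the random set of symbols selected there by one uniform symbol. Condition on all other entries. Each member uses at most one symbol at $(c,i)$. So either success is already certain, or it is equivalent to selecting a symbol from some set $\Sigma_0$. Since
$$|\Sigma_0|/Q\ge1-(1-1/Q)^{|\Sigma_0|},$$
the replacement does not decrease the probability of success. After all replacements we have a uniform table. ∎

### Proof of the Growth Lemma 5.4

Subtract the broken terms of $J$ from both $\Psi$ and $J$. This preserves the hypotheses and does not increase $\Psi$. We may therefore assume that $J$ has no broken term.

For $t\le T$ and $\mathbf s=(s_1,\dots,s_t)\in[w]^t$, define a layered graph from the top down.

* The top layer has $w$ vertices, all pointing to one vertex $o_0$ in the next layer.
* For $i=1,\dots,t$, the $e+1$ layers below $o_{i-1}$ carry $s_i$ disjoint paths. The vertex $o_{i-1}$ points to the start of the first path. The ends of all $s_i$ paths point to one vertex $o_i$ in the following layer.

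Place the vertices of each layer at uniformly random distinct cells, independently for different layers. All vertices except $o_t$ are active, with the pointers described. All other cells, including that of $o_t$, are idle. This is a random admissible assignment.

Put $\phi(\mathbf s)=\vartheta+\mathbb EJ$. Then
$$\vartheta\le\phi(\mathbf s)\le\mathbb E\Psi\le\phi(\mathbf s)+2\vartheta.\tag{9}$$
It suffices to show that for $t<T$ some $s\in[w]$ satisfies $\phi(\mathbf s,s)\ge2\phi(\mathbf s)$.

*Claim 1: $\phi(\mathbf s,1)\ge\phi(\mathbf s)/2$.*

Use the same placement for the common part of the two graphs. Passing from $\mathbf s$ to $(\mathbf s,1)$ only activates $o_t$ and one random cell in each of the next $e+1$ layers. Condition on a term of $J$ being true for $\mathbf s$. It remains true unless one of the at most $e$ cells that it declares idle is activated. In the new path layers, each cell is activated with probability $1/w$.

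For the layer of $o_t$ there are two cases. If the term contains an active cell in the layer just above, that cell points to $o_t$. The term is not broken, so it does not declare the cell of $o_t$ idle. Otherwise, the truth of the term for $\mathbf s$ is independent of the position of $o_t$, and each cell is again activated with probability $1/w$.

So the term remains true with probability at least $1-e/w\ge\frac12$, which proves the claim.

*Claim 2: for $s\in[w]$, the expectation of $\Psi$ under $(\mathbf s,s)$ equals $P(s)$, where $P$ is a polynomial of degree at most $e$ with $P(0)=0$.*

It is enough to treat one broken term. All broken arcs of the assignment start in the last of the new path layers. So either the term is never true, or it contains an active cell of that layer. In the latter case, choose one of the $e+1$ new path layers in which the term has no cell.

The symbols above this layer are determined by the placements down to and including it. The symbols below it are determined by the placements below it. Hence the upper and lower parts of the term are independent.

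Now place $w$ paths and activate only $s$ of them. By symmetry, for the lower part we may activate a uniform $s$-subset. For a fixed placement, this part is either impossible or requires $i$ given paths to be active and $j$ others to be idle. Here $i\ge1$, and $i+j$ is at most the degree of this part. In falling factorials, the probability is
$$s^{\underline i}\,(w-s)^{\underline j}\big/w^{\underline{i+j}},$$
a polynomial of degree $i+j$ that vanishes at $s=0$.

For the upper part we activate the first path and a uniform $(s-1)$-subset of the others. The same formula, with $s-1$ and $w-1$, gives a polynomial of degree at most the degree of that part. Averaging each part over placements and multiplying proves the claim.

*Doubling.* We use the theorem of Ehlich–Zeller and Rivlin–Cheney, as stated in [22]: if a polynomial takes values in $[0,M]$ at $0,1,\dots,w$, and its derivative has absolute value at least $\gamma$ somewhere in $[0,w]$, then its degree is at least $\sqrt{\gamma w/(\gamma+M)}$.

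Suppose that $\phi(\mathbf s,s)<2\phi(\mathbf s)$ for all $s\in[w]$. By (9), the polynomial $P$ takes values in $[0,4\phi(\mathbf s)]$ at $0,\dots,w$. By (9) and Claim 1, $P(1)-P(0)\ge\phi(\mathbf s)/2$. Therefore $e^2\ge w/9$, contrary to $w\ge10e^2$. ∎
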